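\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\mainmatter
\title{Bayesian Incentive Design for Ridesharing with Nonlinear Preferences for Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ridesharing with Nonlinear Preferences for Reliability}
\institute{}
\maketitle

\begin{abstract}
We study ridesharing when each commuter privately knows her probability of travelling and the others value this probability nonlinearly, for example by refusing drivers below a private threshold. Payments may depend on whether each commuter, matched or not, travels. We assume a known prior on the nonlinear benefits and require truthfulness in expectation over them. If the benefits of different rides are independent and each ride is feasible alone, an efficient truthful mechanism exists if and only if the expected surplus of every ride is convex in price and reliability, up to a function of reliability alone. The size of the market and its other constraints play no role. Threshold riders admit no efficient ex-post truthful mechanism. Yet, under independence and spread conditions on their values, they admit an efficient Bayesian one exactly when each threshold distribution $F$ has a density $f$ of locally bounded variation with $f^2/F$ locally integrable. We also show that bounded benefits of any shape admit an efficient Bayesian mechanism under suitable independent variation in scale and location.
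\end{abstract}

\section{Introduction}
\noindent A shared ride is useful only if the people sharing it turn up, and each commuter knows better than the system how likely she is to do so. Zhao, Ramchurn and Jennings~\cite{ZRJ} modelled this by a private probability of commitment. They showed that a Groves payment evaluated at the realized commitment is ex-post truthful if and only if valuations are linear in each probability. Linearity excludes a very ordinary commuter, the one who rides only with a driver who is reliable enough. Their necessity theorem concerns one payment rule, and they left open whether another mechanism can serve such commuters.

The difficulty is that values are interdependent and types are multidimensional. When payments depend only on reports, efficiency is then generically impossible, even in Bayes-Nash equilibrium~\cite{JM}. Asking for realized payoffs afterwards~\cite{Mez} does not help here, since a rider never learns her driver's probability. Payments based on execution restore efficiency for linear valuations~\cite{PRST,Ram,ZRJ2}. Bergemann et al.~\cite{BBD} obtain exact implementation if the state is revealed or utilities are linear in an unbiased estimator, and approximate implementation from consistent estimators. Miller et al.~\cite{MPZJ} obtain approximate truthfulness from correlated continuous types.

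Two papers are closest to ours. Cai et al.~\cite{CMMW} use scoring rules to maximize welfare that is convex in the private probabilities, and prove an impossibility for a public quality threshold. Cowgill~\cite{Cow} studies one agent and a binary decision. He shows that a cutoff rule is implementable exactly when the cutoff is locally a difference of convex functions, and gives a corresponding convexity condition for randomized rules. For a single ride, our criterion is an instance of that condition, which rests on Rochet's characterization~\cite{Roc}. In a ridesharing market, however, one misreport changes many competing rides at once, and each rider's valuation may be discontinuous.

We show that what matters is the distribution of valuations, and that it can be examined one ride at a time. We place a known prior on the nonlinear benefits and keep the ex-post requirement for all costs and probabilities. Commitments are exogenous, and are observed whether or not a commuter is matched. Our results are the following.
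\begin{itemize}
\item For independent benefits, we give an explicit efficient and truthful mechanism that works under any scheduling constraints, provided that each ride has a \emph{convexifiable surplus} (Theorem~\ref{thm:suff}). If each ride is feasible alone, this condition is necessary for every mechanism (Theorem~\ref{thm:nec}).
\item We settle the threshold problem of~\cite{ZRJ} in this Bayesian sense, for any number of commuters (Theorem~\ref{thm:thr}). We assume that each ride is feasible alone, and that ride values are independent, are spread over an interval, and can be zero when a rider has several possible drivers. The exact condition is that every threshold distribution $F$ has a density $f$ of locally bounded variation with $f^2/F$ locally integrable. Thresholds uniform on $[0,1]$ can be served efficiently, while thresholds uniform on $[1/2,1]$ cannot.
\item We show that bounded measurable benefits of any shape can be served efficiently, if each ride has an independent private scale that is spread over an interval and an independent private shift with a smooth density (Theorem~\ref{thm:any}).
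\end{itemize}
Our mechanisms give each commuter at least her VCG utility. In the last two families the budget can instead be balanced exactly, given a full prior with independent types, bounded costs and probabilities bounded away from $0$ and $1$ (Corollary~\ref{cor:bb}).

Section~\ref{sec:model} gives the model. Sections~\ref{sec:mech} and~\ref{sec:nec} prove the characterization. Sections~\ref{sec:thr} and~\ref{sec:any} treat thresholds and arbitrary shapes, Section~\ref{sec:bb} treats the budget, and Section~\ref{sec:con} concludes.

\section{The Ridesharing Model}
\label{sec:model}
\noindent There is a set $N$ of $n\ge2$ commuters and a finite set $A$ of feasible allocations. Commuter $i$ has a \textbf{probability of commitment} $p_i\in I=(0,1)$. Her commitment $\omega_i\in\{0,1\}$ equals $1$ with probability $p_i$, independently of everything else. The system observes every $\omega_i$ after choosing the allocation.

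There is a finite set $R$ of potential \textbf{rides}. Ride $e$ has an owner $o(e)\in N$, who enjoys its benefit, and allocation $a$ contains a set of rides $R(a)\subseteq R$. Seats, routes and timetables may constrain these sets in any way. We write $R_{-i}$ for the rides not owned by $i$. The valuation of $i$ is
\begin{equation}\label{eq:val}
v_i(a,p)=\ell_i(a,p)+\sum_{e\in R(a):\,o(e)=i} b_e(p).
\end{equation}
Here $\ell_i$ is any valuation that is \textbf{linear in commitment}, meaning affine in each $p_k$ separately. It covers, for example, a driver's costs. The \textbf{benefit} $b_e:I^N\to[0,1]$ is any measurable function. The type of $i$ is $\theta_i=(\ell_i,(b_e)_{o(e)=i},p_i)$, and all of it is private. The threshold rider $j$ of~\cite{ZRJ}, riding with driver $i$, has the benefit
\begin{equation}\label{eq:thr}
b_{ji}(p)=\beta_{ji}\,p_i\,p_j\,\one[p_i\ge r_j].
\end{equation}

A mechanism $(\pi,x)$ chooses an allocation $\pi(\hat\theta)$ from the reports and charges $i$ a payment $x_i(\hat\theta,\omega)$. Her utility is $v_i(\pi(\hat\theta),p)-x_i(\hat\theta,\omega)$, where $p$ is the true profile. The mechanism is \textbf{efficient} if $\pi(\theta)$ always attains $W(\theta)=\max_{a\in A}\sum_i v_i(a,p)$. We write $\pi^{eff}$ for the efficient rule that breaks ties by a fixed order on $A$.

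The benefit functions are drawn from a known prior, independently across owners. We say that \textbf{benefits are independent} if all the functions $b_e$ are mutually independent. There is no prior on $\ell$ or $p$.

\begin{definition}\label{def:bt}
A mechanism is \textbf{Bayesian truthful} if, for every $i$, every $\theta_i$ and every $(\ell_{-i},p_{-i})$, reporting $\theta_i$ maximizes the expected utility of $i$ when the others report truthfully. The expectation is over the commitments and the others' benefits, and is required to be finite for every report.
\end{definition}

If $R$ is empty, this is the ex-post truthfulness of~\cite{ZRJ}. In general it implies Bayes-Nash truthfulness for any prior on $(\ell,p)$ that is independent of the benefits and gives finite expected utilities.

Derivatives of functions of locally bounded variation, and second derivatives of convex functions, are understood as measures unless stated otherwise. We write $|\mu|$ for the variation of a measure $\mu$.

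\section{Quantile-Based-Pay Mechanisms}
\label{sec:mech}
\noindent We begin with one driver and one rider whose benefit is~\eqref{eq:thr}. Let $\beta$ and $r$ be independent and uniform on $[0,1]$, and measure money in units of $p_j$. For a driver of reliability $q$, the benefit exceeds $z\in[0,q]$ with probability $q(1-z/q)=q-z$. It is therefore distributed as $(q-u)^+$, with $u$ uniform on $[0,1]$. Every rider is discontinuous in $q$, but the driver cannot tell this population from a population of convex riders.

Let the driver report a cost $\hat c\ge0$ and a probability $q$. Match her if the benefit $z$ exceeds $\hat c$, and in that case pay her $z+(\omega_i-q)$. If her true cost and probability are $c$ and $p_i$, she expects
\[
\E\big[(p_i-u-c)\,\one[u<q-\hat c]\big],
\]
which the truth maximizes. The payment treats a change in reliability as moving the rider along a fixed quantile of the population. We now extend this idea to a whole market.

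\begin{definition}\label{def:conv}
Let $Z:I\to[0,1]$ be a random function. Its \textbf{surplus} at price $c\ge0$ is $S(c,q)=\E(Z(q)-c)^+$. A function $G:I\to\mathbb R$ is a \textbf{correction} for $Z$ if $S(c,q)+G(q)$ is jointly convex on $[0,\infty)\times I$. Ride $e$ has a \textbf{convexifiable surplus} if, for every $i\ne o(e)$ and every $p_{-i}$, the random function $q\mapsto b_e(q,p_{-i})$ has a correction.
\end{definition}

Since $S(1,q)=0$, every correction is convex. Subtracting a supporting line makes it nonnegative. If every realization of $Z$ is convex, then $G=0$ is a correction. It is also a correction in the example above, where $S(c,q)=((q-c)^+)^2/2$.

Define the upper quantile of $Z$ and its integral by
\[
Q(u,q)=\inf\{z\ge0:\Pr(Z(q)>z)\le u\},\qquad L(t,q)=\int_0^tQ(u,q)\,du .
\]
The function $Q(\cdot,q)$ is nonincreasing, and $Q(u,q)$ is distributed as $Z(q)$ when $u$ is uniform on $(0,1)$. Thus $L(t,q)$ is the total benefit of the top fraction $t$ of the population. The next lemma uses the standard duality between $L$ and $S$~\cite{OR}.

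\begin{lemma}\label{lem:dual}
$G$ is a correction for $Z$ if and only if $L(t,\cdot)+G$ is convex for every $t\in[0,1]$.
\end{lemma}
\begin{proof}
We have $S(c,q)=\int_0^1(Q(u,q)-c)^+du\ge L(t,q)-tc$. Given $c$, equality holds at $t=\Pr(Z(q)>c)$. Given $t$, it holds at $c=Q(t,q)$. Hence
\[
S(c,q)=\max_{t\in[0,1]}\big(L(t,q)-tc\big),\qquad
L(t,q)=\min_{c\ge0}\big(S(c,q)+tc\big).
\]
Add $G(q)$ to both identities. A maximum of convex functions is convex, and so is the minimum of a jointly convex function over one of its arguments.
\qed
\end{proof}

To define the payment of $i$, fix the reports $\hat\theta$ and let $a=\pi^{eff}(\hat\theta)$. This allocation depends only on the numbers $\hat\ell_k(a',\hat p)$ and $z_e=\hat b_e(\hat p)$. For $e\in R_{-i}$, let $Z_e(q)=b_e(q,\hat p_{-i})$ be the random function given by the prior. Let $Q_e$ and $L_e$ be as above, fix a correction $G_e\ge0$, and put
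\[
T_e(t,q)=L_e(t,q)+G_e(q).
\]
None of these functions depends on the report of $i$. If $Z_e$ does not depend on $q$, we take $G_e=0$. Let $T_e'$ be the right derivative of $T_e$ in $q$. For fixed $q$ it is measurable and bounded in $t$, because the functions $T_e(t,\cdot)$ are convex and lie between $G_e$ and $G_e+1$.

Let $t_e$ be the probability that $\pi^{eff}$ selects $e$ when $z_e$ is replaced by a fresh draw of $Z_e(\hat p_i)$ and all the other numbers are kept. The \textbf{stake} of $i$ is
\[
s_i=\sum_{k\ne i}\Big(\hat\ell_k\big(a,(1,\hat p_{-i})\big)-\hat\ell_k\big(a,(0,\hat p_{-i})\big)\Big)+\sum_{e\in R_{-i}}T_e'(t_e,\hat p_i),
\]
and her \textbf{quantile-based payment} is
\begin{equation}\label{eq:pay}
x_i^{qu}=h_i(\hat\theta_{-i})-\sum_{k\ne i}\hat v_k(a,\hat p)-\sum_{e\in R_{-i}}G_e(\hat p_i)-s_i\,(\omega_i-\hat p_i).
\end{equation}
Here $h_i$ is any function with finite expectation, such as the Clarke pivot term. The payment is a Groves payment, a subsidy, and a bet on her own commitment that is fair if she is truthful. When $R$ is empty and $h_i$ is the pivot term, it is the commit-based payment of~\cite{ZRJ}. Paying along tangents of a convex function is Savage's construction of scoring rules~\cite{Sav}, as used in~\cite{CMMW}. Working with quantiles is borrowed from auction theory~\cite{Mye,BR}.

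\begin{theorem}\label{thm:suff}
Suppose that benefits are independent and every ride has a convexifiable surplus. Then $(\pi^{eff},x^{qu})$ is Bayesian truthful. At every truthful profile, the utility of $i$, averaged over her own commitment, is
\begin{equation}\label{eq:util}
W(\theta)-h_i(\theta_{-i})+\sum_{e\in R_{-i}}G_e(p_i).
\end{equation}
\end{theorem}
\begin{proof}
Formula~\eqref{eq:util} follows from~\eqref{eq:pay} and $\E\,\omega_i=p_i$. Now fix $\theta_i$ and $(\ell_{-i},p_{-i})$, and let $i$ make any report, with reported probability $q$. All sums over $e$ below run over $R_{-i}$.

By independence, we may generate the others' benefits at the reported profile as $z_e=Q_e(u_e,q)$, where the $u_e$ are independent and uniform on $(0,1)$. Let $a(u)$ be the resulting allocation and let $\chi_e(u)=\one[e\in R(a(u))]$. At the \emph{true} profile $p$, put
\[
y(a)=v_i(a,p)+\sum_{k\ne i}\ell_k(a,p).
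\]
Each $\ell_k$ is affine in the probability of $i$. In expectation, the first part of the stake therefore turns $\ell_k(a,(q,p_{-i}))$ into $\ell_k(a,p)$. So the expected utility of $i$, apart from the constant $-\E h_i$, is
\begin{equation}\label{eq:dev}
\E\, y(a(u))+\sum_e\E\Big[\chi_e(u)\,Q_e(u_e,q)+G_e(q)+T_e'(t_e,q)(p_i-q)\Big].
\end{equation}

Fix $e$ and $u_{-e}$, which determines $t_e$. Raising $z_e$ raises the welfare of all allocations containing $e$ by the same amount and leaves the others unchanged. Thus, once $e$ is selected, it remains selected at every higher value. Since $Q_e(\cdot,q)$ is nonincreasing, the set $\{u_e:\chi_e(u)=1\}$ is an initial interval of $(0,1)$. Its length is $t_e$ by definition. Consequently, for \emph{every} $q'\in I$,
\begin{equation}\label{eq:key}
\E\big[\chi_e(u)\,Q_e(u_e,q')\,\big|\,u_{-e}\big]=L_e(t_e,q').
\end{equation}
We apply~\eqref{eq:key} with $q'=q$, then the convexity given by Lemma~\ref{lem:dual}, and then~\eqref{eq:key} with $q'=p_i$. The term for $e$ in~\eqref{eq:dev} equals
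\begin{align*}
\E\big[T_e(t_e,q)+T_e'(t_e,q)(p_i-q)\big]&\le \E\,T_e(t_e,p_i)\\
&=\E\big[\chi_e(u)\,Q_e(u_e,p_i)\big]+G_e(p_i).
\end{align*}
Summing over $e$, we find that~\eqref{eq:dev} is at most
\[
\E\max_{a\in A}\Big[y(a)+\sum_{e\in R(a)\cap R_{-i}}Q_e(u_e,p_i)\Big]+\sum_eG_e(p_i).
\]
The vector $(Q_e(u_e,p_i))_e$ is distributed as $(b_e(p))_e$, so the first term is $\E W(\theta)$. By~\eqref{eq:util}, the truthful report attains this bound.
\qed
\end{proof}

As $G_e\ge0$, the mechanism is individually rational at every truthful profile at which VCG with known probabilities would be. Computing $t_e$ requires only the critical value at which $e$ enters the efficient allocation, and the outcome of a tie there.

\section{A Convexifiable Surplus is Necessary for Every Efficient Mechanism}
\label{sec:nec}
\noindent A driver who can only carry one given rider or travel alone acts like a seller with a private cost. Efficiency determines how her utility varies with this cost, and truthfulness makes her utility convex in cost and probability together. These two facts give Definition~\ref{def:conv}.

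We say that ride $e$ is \textbf{feasible alone} if there are allocations $a^0,a^1\in A$ with $R(a^0)=\emptyset$ and $R(a^1)=\{e\}$.

\begin{theorem}\label{thm:nec}
If some mechanism is efficient and Bayesian truthful, then every ride that is feasible alone has a convexifiable surplus. Hence, if benefits are independent and every ride is feasible alone, an efficient Bayesian truthful mechanism exists if and only if every ride has a convexifiable surplus.
\end{theorem}
\begin{proof}
Fix such a ride $e$ with owner $j$, a commuter $i\ne j$ and $p_{-i}$. Let $Z(q)=b_e(q,p_{-i})$ have surplus $S$, and set $\ell_k=0$ for all $k\ne i$.

For $c\ge0$ and $q\in I$, consider the following type of $i$. Her probability is $q$ and her own benefits are zero. She values $a^0$ at $0$ and $a^1$ at $\alpha p_ip_j$, where the constant $\alpha\le0$ is chosen so that this value is $-c$ at the profile $(q,p_{-i})$. She values every other allocation at $-|R|-1$.

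Let $U(c,q)$ be the truthful expected utility of this type. An efficient mechanism chooses $a^1$ if $Z(q)>c$, chooses $a^0$ if $Z(q)<c$, and chooses one of the two at a tie. Let $X(c,q)$ be the probability of $a^1$.

If type $(c,q)$ reports $(c',q')$, her expected valuation is $-cX(c',q')$. Her expected payment is affine in $q$ and does not depend on $c$. By truthfulness, $U$ is the maximum of these affine functions of $(c,q)$, so it is convex. Moreover, $-X(c,q)$ is a subgradient of $U(\cdot,q)$ at $c$.

Since $\Pr(Z(q)>c)\le X(c,q)\le\Pr(Z(q)\ge c)$, the number $-X(c,q)$ is also a subgradient of $S(\cdot,q)$ at $c$. Two convex functions on $[0,\infty)$ with a common subgradient at every point differ by a constant. Thus $U(c,q)=S(c,q)+G(q)$ for some $G$, and $G$ is a correction. The second statement now follows from Theorem~\ref{thm:suff}.
\qed
\end{proof}

The first statement does not use independence, and the only deviations it needs are between driver types of the form used in~\cite{ZRJ}. The second shows that a whole market can be served efficiently as soon as each of its rides can be served in isolation.

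The proof also identifies the subsidy. Individual rationality forces $G(q)=U(1,q)\ge0$. So for one driver and one ride, every efficient, truthful and individually rational mechanism gives these driver types their VCG utility plus a nonnegative correction, and~\eqref{eq:pay} can use that same correction.

\section{Reliability Thresholds}
\label{sec:thr}
\noindent Suppose first that a rider's value $\beta>0$ and threshold $r\in I$ are known. Then $S(0,\cdot)$ jumps at $r$. A correction would make it a difference of two convex functions, hence continuous. By Theorem~\ref{thm:nec}, no efficient mechanism for threshold riders is ex-post truthful, in line with the impossibility in~\cite{CMMW}. We now determine how much uncertainty about the threshold is needed.

\begin{definition}
A random variable $\beta\in[0,1]$ is \textbf{$M$-spread} if $\Pr(c<\beta\le c')\ge(c'-c)/M$ for all $0\le c<c'\le1$. In a \textbf{threshold market}, rides are pairs $(j,i)$ of a rider $j$, who is the owner, and a driver $i\ne j$, with benefits~\eqref{eq:thr}. In addition:
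\begin{itemize}
\item all the values $\beta_{ji}$ and thresholds $r_j$ are mutually independent, and $r_j\in[0,1]$ has distribution function $F_j$;
\item every $\beta_{ji}$ is $M$-spread, for some constant $M$;
\item if $j$ has more than one possible driver, then $\Pr(\beta_{ji}=0)\ge\kappa$ for each of them, for some constant $\kappa\in(0,1)$.
\end{itemize}
\end{definition}

The last condition says that any particular driver may turn out to be useless to the rider. A commuter may be both a possible rider and a possible driver. A rider applies the same threshold to all drivers, so her benefits are \emph{not} independent.

\begin{definition}
A function $F\ge0$ on an open interval is \textbf{regular} if it is locally absolutely continuous, its derivative $f$ has a version of locally bounded variation, and $f^2/F$ is locally integrable, with the convention $0/0=0$.
\end{definition}

\begin{lemma}\label{lem:prod}
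Let $\beta$ be $M$-spread and let $\phi(c)=\E(\beta-c)^+$. Let $F$ be regular on an open interval $J$, and let $g$ be convex with $g''=|f'|+Mf^2/F$. Then $F(q)\phi(c)+g(q)$ is convex on $[0,\infty)\times J$.
\end{lemma}
\begin{proof}
Let $Q(u)=\inf\{z\ge0:\Pr(\beta>z)\le u\}$ for $u>0$, so that $Q(u)=0$ for $u\ge1$. Within $[0,1]$, raising a price by $M\delta$ lowers the tail probability by at least $\delta$. Hence $Q$ is $M$-Lipschitz. Put
\[
\Lambda(s)=\int_0^sQ(u)\,du,\qquad \eta(s)=\Lambda(s)-sQ(s).
\]
Then $0\le\eta\le1$. Also $\eta'(s)=-sQ'(s)$ almost everywhere, and this vanishes for $s>1$, so $|s\eta'(s)|\le M$.

Fix $\varepsilon>0$ and write $F_\varepsilon=F+\varepsilon$. As in Lemma~\ref{lem:dual}, $\phi(c)=\sup_{s>0}(\Lambda(s)-sc)$. Substituting $s=t/F_\varepsilon(q)$ gives
\begin{equation}\label{eq:K}
F_\varepsilon(q)\phi(c)=\sup_{t>0}\big(K_t(q)-tc\big),\qquad K_t=F_\varepsilon\cdot\Lambda(t/F_\varepsilon).
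\end{equation}
The function $K_t$ is locally Lipschitz, with $K_t'=\eta(t/F_\varepsilon)\,f$ almost everywhere. The factor $\eta(t/F_\varepsilon)$ lies in $[0,1]$ and is locally Lipschitz, with derivative at most $M|f|/F_\varepsilon$ in absolute value. By the product rule,
\[
|K_t''|\le|f'|+Mf^2/F_\varepsilon\le g''.
\]
So every $K_t+g$ is convex. By~\eqref{eq:K}, $F_\varepsilon(q)\phi(c)+g(q)$ is a supremum of convex functions. Letting $\varepsilon\to0$ finishes the proof.
\qed
\end{proof}

\begin{theorem}\label{thm:thr}
Consider a threshold market in which every ride is feasible alone. An efficient Bayesian truthful mechanism exists if and only if $F_j$ is regular on $(0,1)$ for every commuter $j$ who owns a ride. In that case it can be chosen to give every commuter at least her Groves utility $W(\theta)-h_i(\theta_{-i})$ at every truthful profile.
\end{theorem}
\begin{proof}
\emph{Necessity.} Fix a ride $(j,i)$ and write $m=p_j$, $F=F_j$, $\beta=\beta_{ji}$ and $\phi(c)=\E(\beta-c)^+$. By Theorem~\ref{thm:nec}, there is a convex $G$ such that
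\[
U(c,q)=mq\,F(q)\,\phi\big(c/(mq)\big)+G(q)
\]
is convex. Choose $c_0\in(0,1)$ at which the monotone function $c\mapsto\Pr(\beta>c)$ has a finite derivative $-\tau$, and let $H=\Pr(\beta>c_0)$. Since $\beta$ is spread, $\tau$, $H$ and $\phi(c_0)$ are positive. Moreover
\[
\phi(c_0+d)=\phi(c_0)-Hd+\tau d^2/2+o(d^2).
\]

The restriction of $U$ to a line,
\[
w(q)=U(mc_0q,q)=m\phi(c_0)\,qF(q)+G(q),
\]
is convex. Thus $qF(q)$ is a difference of convex functions. It follows that $F$ is locally Lipschitz on $I$ and that its derivative $f$ has locally bounded variation.

Next, make the linear change of variables $c=m(c_0q+d)$. Locally uniformly in $q$,
\[
U\big(m(c_0q+d),q\big)=w(q)-mHF(q)\,d+\frac{m\tau F(q)}{2q}\,d^2+o(d^2).
\]
At almost every $q$, the function $F$ is differentiable and the convex function $w$ has a second-order expansion, with pointwise second derivative $\ddot w(q)$. At such a point $(0,q)$, the displayed convex function has a second-order expansion with matrix
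\[
\begin{pmatrix} m\tau F(q)/q & \;-mHf(q)\\ -mHf(q) & \ddot w(q)\end{pmatrix}.
\]
This matrix must be positive semidefinite, so
\[
mH^2q\,f(q)^2\le\tau F(q)\,\ddot w(q).
\]
Since $\ddot w$ is the almost-everywhere derivative of a monotone function, it is locally integrable. Hence so is $f^2/F$.

\smallskip
\emph{Sufficiency for one ride.} Let $r$ have a regular distribution function $F$, let $\beta$ be independent of $r$ and $M$-spread, and let $m\in I$. The random function $Z_0(q)=\beta\one[r\le q]$ has surplus $F(q)\phi(c)$. By Lemmas~\ref{lem:prod} and~\ref{lem:dual}, its integrated quantile satisfies $L_0''\ge-g''$, with derivatives taken in $q$. Also $L_0'\ge0$, since $Z_0$ is nondecreasing. The function $Z(q)=mqZ_0(q)$ has $L=mqL_0$, and
\[
L''=m(qL_0''+2L_0')\ge-q\,g''.
\]
So the convex function $G$ with minimum $G(1/2)=0$ and
\begin{equation}\label{eq:G}
G''=q\,\big(|f'|+Mf^2/F\big)
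\end{equation}
is a correction for $Z$. To be definite, we take its right derivative at $1/2$ to be zero.

\smallskip
\emph{Sufficiency for the market.} Fix $i$ and $p_{-i}$. For $j\ne i$, let $D_j$ be the set of possible drivers $k\ne i$ of $j$ with $b_{jk}(p)>0$. These sets depend neither on $p_i$ nor on the report of $i$, and the mechanism can read them from the others' reports. We condition on all of them.

The event $D_j=D$ is the intersection of the events $\beta_{jk}>0$ for $k\in D$ with an event determined by $r_j$ and $(\beta_{jk})_{k\notin D\cup\{i\}}$. Under this conditioning:
\begin{itemize}
\item for $k\in D$, the number $b_{jk}(p)$ is $p_jp_k\beta_{jk}$, with $\beta_{jk}$ conditioned to be positive;
\item for the other drivers $k\ne i$, it is zero;
\item if $(j,i)$ is a ride, then $b_{ji}(q,p_{-i})=\beta_{ji}\,q\,p_j\one[r_j\le q]$, where $\beta_{ji}$ keeps its law and remains independent of $r_j$.
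\end{itemize}
These quantities are conditionally independent, both for one rider and across riders. Only those of the last kind depend on $q$.

It remains to check that $r_j$ still has a regular distribution when $(j,i)$ is a ride. Write $F=F_j$. Let $P=\Pr(D_j=D)>0$ and $\lambda(r)=\Pr(D_j=D\mid r_j=r)$. The function $\lambda$ is a product with one factor for each possible driver $k\ne i$. For $k\in D$ the factor is $\Pr(\beta_{jk}>0)\one[r\le p_k]$. For $k\notin D$ it is $\Pr(\beta_{jk}=0)$ if $r\le p_k$, and $1$ otherwise. So $\lambda$ is a step function with values in $[0,1]$ and variation at most $n$, and
\[
\lambda(r)\ge\kappa^n\lambda(q)\qquad\text{whenever } r\le q.
\]
The conditional distribution function $\tilde F(q)=P^{-1}\int_{[0,q]}\lambda\,dF$ is therefore at least $P^{-1}\kappa^n\lambda(q)F(q)$. Its density on $I$ satisfies
\begin{equation}\label{eq:post}
\tilde f=P^{-1}\lambda f,\qquad \tilde f^2/\tilde F\le P^{-1}\kappa^{-n}f^2/F .
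\end{equation}
Hence $\tilde F$ is regular, and~\eqref{eq:G} applied to $\tilde F$ gives a correction for ride $(j,i)$ under the conditional prior.

Charge $i$ the payment~\eqref{eq:pay} computed from the prior conditioned on the reported sets $(D_j)_{j\ne i}$. If these sets have probability zero, charge her the Groves payment. The proof of Theorem~\ref{thm:suff} used only that the functions $q\mapsto b_e(q,p_{-i})$, $e\in R_{-i}$, are independent and have corrections. So truthful reporting is optimal conditionally on each value of $(D_j)_{j\ne i}$, and hence on average. The utility bound follows from~\eqref{eq:util}.
\qed
\end{proof}

Both parts of regularity matter. An atom inside $(0,1)$, or a density that oscillates with infinite variation around an interior point, rules out efficiency. Thresholds uniform on $[1/2,1]$ have a density of bounded variation, but $f^2/F=2/(q-1/2)$ is not integrable near $1/2$. So they rule out efficiency too. If any positive share of those riders has no threshold ($r_j=0$), then $F$ is bounded away from zero and efficiency is restored. More generally, a positive share of such riders and a density of bounded variation for the rest are always enough.

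\section{Benefits of Arbitrary Shape}
\label{sec:any}
\noindent A threshold rider is a step function with a private height and a private location. We now show that the step is unimportant. A benefit may have many jumps, fail to be monotone, and depend jointly on the probabilities of everyone in the car.

Let $\psi$ be a locally absolutely continuous probability density on $\mathbb R$. Assume that $\psi'$ has finite total variation $\|\psi''\|$ and that the Fisher information $\mathcal I(\psi)=\int\psi'^2/\psi$ is finite.

\begin{theorem}\label{thm:any}
Suppose that $b_e(p)=\beta_e\,\rho_e(p-\delta_e)$ for every ride $e$, where $\rho_e:\mathbb R^N\to[0,1]$ is any Borel function, $\beta_e$ is $M$-spread, and each coordinate of $\delta_e$ has density $\psi$. Suppose that all the $\beta_e$ and all the coordinates of the $\delta_e$ are mutually independent. Then every ride has a convexifiable surplus, with the correction
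\[
G(q)=\tfrac C2\big(q-\tfrac12\big)^2,\qquad C=\|\psi''\|+M\,\mathcal I(\psi).
\]
Hence $(\pi^{eff},x^{qu})$ is efficient and Bayesian truthful, for any set of feasible allocations.
\end{theorem}
\begin{proof}
Fix $e$, $i\ne o(e)$ and $p_{-i}$. Averaging preserves convexity, so we may also fix all coordinates of $\delta_e$ except the $i$th. The benefit is then $\beta\rho(q-\delta)$ for a Borel function $\rho:\mathbb R\to[0,1]$ and a variable $\delta$ with density $\psi$. Its surplus is
\[
S(c,q)=\int_{\mathbb R}\psi(q-s)\;\E\big(\rho(s)\beta-c\big)^+\,ds .
\]
Let $g$ be convex on $\mathbb R$ with $g''=|\psi''|+M\psi'^2/\psi$, a measure of total mass $C$. With $g'$ the right derivative, put
\[
g_s(q)=g(q-s)-g(\tfrac12-s)-g'(\tfrac12-s)(q-\tfrac12)\ \ge0 .
\]
By Lemma~\ref{lem:prod}, $\psi(q-s)\phi(c)+g_s(q)$ is convex in $(c,q)$, where $\phi(c)=\E(\beta-c)^+$. For $z\in(0,1]$, the function
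\[
\psi(q-s)\,\E(z\beta-c)^++g_s(q)=z\big[\psi(q-s)\phi(c/z)+g_s(q)\big]+(1-z)g_s(q)
\]
is therefore convex. The left side is also convex for $z=0$.

Take $z=\rho(s)$ and integrate over $s$. By Fubini's theorem,
\[
\int_{\mathbb R}\big[g'(q-s)-g'(\tfrac12-s)\big]\,ds=C(q-\tfrac12),
\]
so $\int g_s(q)\,ds=G(q)$. Thus $S+G$ is convex, and Theorem~\ref{thm:suff} applies.
\qed
\end{proof}

The correction does not depend on the shapes $\rho_e$. For Gaussian shifts with variance $\sigma^2$, we have $\mathcal I(\psi)=\sigma^{-2}$ and $\|\psi''\|\le\sigma^{-2}$. Efficiency and truthfulness are then exact for every $\sigma>0$. A commuter's subsidy above VCG is at most $(M+1)/(8\sigma^2)$ for each ride that depends on her probability.

\section{Balancing the Budget}
\label{sec:bb}
\noindent The mechanisms above can run a deficit, as can that of~\cite{ZRJ}. With a prior on whole types, the method of d'Aspremont and G\'erard-Varet~\cite{AGV} removes it.

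\begin{corollary}\label{cor:bb}
Consider a market as in Theorem~\ref{thm:thr} with regular threshold distributions, or a market as in Theorem~\ref{thm:any}. Suppose that the pairs $(\ell_i,p_i)$ have a known prior, under which they are independent of each other and of the benefits, the $\ell_i$ are uniformly bounded, and the $p_i$ lie in a compact subinterval of $(0,1)$. Then there is an efficient Bayes-Nash truthful mechanism whose payments sum to zero for all reports and commitments, and which gives each commuter ex-ante utility $\E W(\theta)/n$.
\end{corollary}
\begin{proof}
Take the payment constructed above with $h_i=0$, and let $\xi_i(\hat\theta_i,\omega_i)$ be its expectation over truthful $\theta_{-i}$. We first check that $\xi_i$ is bounded when $\hat p_i$ ranges over a compact interval $J\subset I$.

Choose a compact interval $J'\subset I$ whose interior contains $J$ and $1/2$. On $J'$ we have $0\le T_e\le1+G_e''(J')$. By convexity, $G_e$ and $|T_e'|$ are bounded on $J$ by a constant times $1+G_e''(J')$. In Theorem~\ref{thm:any}, $G_e''(J')\le C$. In Theorem~\ref{thm:thr}, equations~\eqref{eq:G} and~\eqref{eq:post} bound $P\cdot G_e''(J')$ uniformly in $p_{-i}$ and $D$. There are finitely many sets $D$, so the expectation of $G_e''(J')$ is bounded. The remaining terms of~\eqref{eq:pay} are bounded by assumption.

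Now charge $i$ the amount
\[
\xi_i(\hat\theta_i,\omega_i)-\frac1{n-1}\sum_{k\ne i}\xi_k(\hat\theta_k,\omega_k).
\]
These charges sum to zero. For every type and report of $i$, the first term has the same expectation as her old payment. The second has a finite expectation that depends on neither. So truthful reporting is a Bayes-Nash equilibrium. Total ex-ante utility is $\E W(\theta)$, and constant transfers that sum to zero divide it equally.
\qed
\end{proof}

Participation here is only ex ante. In view of the Myerson--Satterthwaite theorem~\cite{MS}, one should not expect a balanced budget together with individual rationality for every type.

\section{Conclusions}
\label{sec:con}
For independent rides that are feasible alone, we have characterized when ridesharing with private probabilities of commitment admits an efficient Bayesian truthful mechanism. The condition concerns the expected surplus of each ride, and one explicit payment rule works whenever any rule does. Under the value assumptions of Section~\ref{sec:thr}, this gives an exact answer for commuters who insist on a reliable driver. They cannot be served efficiently ex post, but they can be served efficiently in Bayesian equilibrium if and only if their thresholds are regularly distributed.

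Several questions remain open. Our payments use the prior on benefits, and we have not studied the effect of estimating it from data. We handled the dependence created by a rider's common threshold, but not arbitrary dependence between her benefits. The mechanism also places bets with commuters who are not matched, and it treats commitments as unaffected by the stakes. It would be valuable to know which of these results survive when the system observes only matched commuters, or when a commuter can change her plans in response to her payment.

\end{document}
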